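# Sample-Efficient Recovery of Arbitrary Sparse Signals from the Magnitudes of One Masked Cosine Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-sparse signal $\mathbf x^*\in\mathbb R^n$ from magnitudes $y_i=|\langle\mathbf a_i,\mathbf x^*\rangle|$. For Gaussian $\mathbf a_i$, the known efficient and stable algorithms need about $s^2$ samples. Jagatap and Hegde went below this bound by assuming block structure or power-law decay. They left Fourier and coded diffraction measurements open.

We show that the real coded diffraction model needs no such assumption. The signal is multiplied by a single mask with independent entries, and the magnitude of its cosine transform is sampled at independent frequencies with density roughly proportional to $1/|\omega|$. For every $s$-sparse signal, with high probability, a polynomial-time algorithm recovers the signal from $m=O(s\log^5 n)$ samples. The support and the dynamic range are arbitrary. The algorithm needs no spectral initialization and tolerates adversarial noise of relative size $\Omega(m^{-3})$.

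The algorithm recovers the missing signs exactly, in order of increasing frequency. It also applies to unmasked Fourier magnitudes of centrosymmetric objects in any dimension.

## I. Introduction

### A. Motivation

In real phase retrieval one observes

$$y_i=|\langle \mathbf a_i,\mathbf x^*\rangle|+e_i,\qquad i=1,\dots,m,$$

and seeks $\mathbf x^*\in\mathbb R^n$ up to sign. If $\mathbf x^*$ is $s$-sparse and the signs of the measurements are known, then $s\operatorname{polylog}(n)$ samples suffice. Without the signs, the existing efficient methods have one of three drawbacks.

1. With Gaussian measurements they need about $s^2$ samples [1]–[3]. There is evidence that this is a computational barrier [4], [5].
2. With Fourier or coded diffraction measurements they use at least $n$ samples [10]–[12], or about $s^2$ samples and assumptions on the support [13], [14].
3. With nearly $s$ samples, they need measurements engineered for the decoder [6]–[9].

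Jagatap and Hegde [1] attacked the first drawback through the signal model. Their CoPRAM algorithm alternates between estimating signs and running CoSaMP. Its block version needs $O(ks\log n)$ samples when the support consists of $k$ blocks. They asked for guarantees under Fourier and coded diffraction measurements, and for sparse algorithms that need no initialization.

Our starting point is that, at low frequencies, *every* sparse signal looks block-sparse. This suggests a question.

> **Challenge:** Can one random mask and a randomly sampled trigonometric transform remove the quadratic sample complexity for every sparse signal?

### B. Our contributions

We answer this positively in the real setting, which is also the setting of [1]. The measurements are

$$y_i=\Big|\sum_{j=1}^n d_jx^*_j\cos(\omega_i j)\Big|+e_i, \tag{1}$$

with independent mask entries $d_j$ and independent frequencies $\omega_i$. Up to a factor of two, these are the Fourier magnitudes of the masked signal placed beside its mirror image.

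1. We give an algorithm, *Marching CoPRAM*, that recovers any fixed $s$-sparse signal from $O(s\log^5n)$ samples (Theorem IV.4). This is optimal up to logarithmic factors. For a fixed mask law and failure probability, $O(\log s+\log\log n)$ bits per sample suffice to recover every sign.
2. We give a condition on the signal and its magnitudes under which all signs are found (Theorem IV.3). It yields guarantees for unmasked centrosymmetric objects with arbitrary support, and for $\pm1$ masks (Section V).

To our knowledge, this is the first efficient and noise-stable guarantee with sub-quadratic sample complexity that covers every support and uses only an independent mask and a randomly sampled transform.

**Table I.** Efficient methods for phase retrieval.

| Method | Measurements | Signals | Samples |
|---|---|---|---|
| CoPRAM [1] | Gaussian | $s$-sparse | $O(s^2\log n)$ |
| Block CoPRAM [1] | Gaussian | $k$ blocks | $O(ks\log n)$ |
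| PhaseLift [10], [11] | independent masks, Fourier | arbitrary | $n\operatorname{polylog} n$ |
| TSPR [12] | Fourier | random support, $s\le n^{1/2-\Omega(1)}$ | $2n$ |
| Prony-type [13], [14] | Fourier | distinct pairwise differences | $O(s^2)$ |
| [6]–[9] | engineered | sparse | $s\operatorname{polylog} n$ or fewer |
| **This paper** | one independent mask, cosine | $s$-sparse | $O(s\log^5 n)$ |

The result requires a real-valued transform and inverse-polynomial noise. It does not improve the bound for Gaussian measurements.

### C. Techniques

**Blocks at every scale.** Frequencies below $T$ barely distinguish positions that are closer than $1/T$. Once the signs below $T$ are known, CoSaMP finds the occupied blocks of length $\pi/T$. The mask prevents the entries of a block from cancelling.

**Predicting the next sample.** We fit the signed samples by least squares on these blocks and evaluate the fit at the next frequency. Consecutive frequencies can be many Nyquist intervals apart, so continuity of the transform does not justify this step. Instead we must bound an exponential sum at the *endpoint* of an interval by its mean square on that interval.

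For sums of $s$ exponentials, the constant in such a bound can be of order $s^2$, because their limits include all polynomials of degree $s-1$. This would bring back a quadratic sample size. With a tiny ridge penalty, however, translation invariance bounds the constant by a log-determinant, which is $O(s\log^2n)$.

**No accumulation of error.** We keep only the sign of each prediction. As long as these signs are right, every step works with exact linear measurements plus the original noise. On reaching frequency $2T$, we halve the block length and repeat.

### D. Paper organization

Section II reviews related work and Section III fixes notation. Section IV presents the algorithm and its guarantees. Section V gives extensions, and Section VI lists open problems. The longer proofs are in the appendices.

## II. Related work

### A. Prior work

Guarantees for coded diffraction patterns [10], [11] use complete patterns. Schniter and Rangan [15] studied compressive recovery from masked Fourier data experimentally.

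Recovering the signs of a real Fourier transform is a classical problem in centrosymmetric crystallography [16]. Thakur [17] and Leshem *et al.* [18] solve it from oversampled data, at a cost of at least $n$ samples. With unlimited precision the sparse problem is also easy: samples very near frequency zero share a sign, and Prony's method applies. That procedure is exponentially ill-conditioned in $s$. The difficulty addressed here is to obtain few samples and polynomial noise tolerance together, for every support.

Several ingredients are borrowed.

- Alternating between signs and CoSaMP, and selecting blocks through marginals, come from [1]. Our marginals are linear rather than quadratic.
- Moving from low to high frequencies is known as phase extension or frequency marching; see [19].
- Variable-density sampling with reweighting follows [20].
- Avron *et al.* [21] developed ridge leverage scores for Fourier interpolation. Their bound is nearly linear in the interior of an interval and deteriorates near its ends.
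- Our endpoint bound is a deterministic form of the relation between causal filtering error and mutual information [22]. The same determinant identity underlies online row sampling [23].

### B. Recent work

Chen and Maleki [25] give instance-optimal sparse recovery for Gaussian measurements. Huang and Li [26] determine the optimal sampling rate of PhaseLift for complete coded diffraction patterns. Zhang and Zhang [27] study uniqueness and stability in sparse crystallographic phase retrieval.

The coarse-to-fine method of [28] uses Gaussian matrices and exploits the concentration of image energy at coarse scales. For *signed* samples of a sum of $k$ arbitrary exponentials, Cai *et al.* [29] give an efficient algorithm with $\widetilde O(k^{3.75})$ samples. They allow much more noise than we do.

## III. Preliminaries

Logarithms are natural, and $C,C',C_0,C_1,\dots$ are absolute constants. Let $I_n=\{-n,\dots,n\}$. For $\mathbf z\in\mathbb C^{I_n}$, put

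$$f_{\mathbf z}(\omega)=\sum_{t\in I_n} z_te^{\mathrm i\omega t}.$$

We call $\mathbf z$ *Hermitian* if $z_{-t}=\overline{z_t}$. In that case $f_{\mathbf z}$ is real. The vector $\mathbf z_U$ agrees with $\mathbf z$ on $U$ and vanishes elsewhere. We write $\operatorname{dist}(\mathbf z,\mathbf z')=\min_\pm\|\mathbf z\pm\mathbf z'\|_2$. A matrix $\boldsymbol\Phi$ has the *RIP of order $k$* if $0.9\|\mathbf z\|_2^2\le\|\boldsymbol\Phi\mathbf z\|_2^2\le1.1\|\mathbf z\|_2^2$ for all $k$-sparse $\mathbf z$.

Setting $c_{\pm j}=d_jx_j^*/2$ and $c_0=0$ makes (1) a special case of

$$y_i=|f_{\mathbf c}(\omega_i)|+e_i,\qquad \mathbf c\text{ Hermitian}. \tag{2}$$

The noise level is $\eta=\|\mathbf e\|_2/\sqrt m$.

**Frequencies.** Fix a tolerance $\varepsilon\in(0,1)$ and an integer

$$L\ge\max\{4,\ \log(9n^2/\varepsilon)\}. \tag{3}$$

The bandwidths are $T_\ell=\pi2^{\ell-2L}$ for $\ell=0,\dots,2L$. Thus $T_0\le e^{-L}$ and $T_{2L}=\pi$. The frequencies $\omega_i$ are drawn independently from the density

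$$q(\omega)=\frac1{Z(|\omega|+T_0)}\quad\text{on }[-\pi,\pi],\qquad Z=2\log(1+4^L)\le3L.$$

Low frequencies are therefore oversampled, and high frequencies are sampled sparsely. For $T_0\le T\le\pi$ and $|\omega|\le T$,

$$2Tq(\omega)\ge 1/(3L). \tag{4}$$

Define weights $v_T$ and matrices $\boldsymbol\Phi_T$ by

$$v_T(\omega)=\frac{\mathbf 1\{|\omega|\le T\}}{\sqrt{2Tq(\omega)}}\le\sqrt{3L},\qquad (\boldsymbol\Phi_T)_{ik}=\frac{v_T(\omega_i)}{\sqrt m}e^{\mathrm i\pi k\omega_i/T},\quad |k|\le n+L .$$

The functions $v_T(\omega)e^{\mathrm i\pi k\omega/T}$ are orthonormal with respect to $q$.

**Blocks.** At bandwidth $T$, position $t$ belongs to block $k_T(t)$, the integer nearest to $tT/\pi$, with ties broken by a fixed rule. The *block marginals* of $\mathbf c$ are

$$b_{T,k}=\sum_t c_t\,\beta(tT-\pi k),\qquad \beta(u)=\tfrac12\sqrt{\pi/L}\;e^{-u^2/(4L)} .$$

Since $|tT-\pi k_T(t)|\le\pi/2$,

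$$\beta\big(tT-\pi k_T(t)\big)\ge 1/(2\sqrt L). \tag{5}$$

A position $t$ is *hidden at bandwidth $T$* if $|b_{T,k_T(t)}|\le120\sqrt L\,\varepsilon\|\mathbf c\|_2$. The *hidden mass* of $\mathbf c$ is

$$\rho(\mathbf c)=\max_{0\le\ell<2L}\ \sum_{t\text{ hidden at }T_\ell}|c_t| .$$

Finally, for $S\subseteq I_n$, let $V_T(S)$ be the set of positions in $I_n$ within distance $3L/T$ of $S$.

## IV. Compressive phase retrieval from one masked transform

We state the algorithm for model (2), with $\mathbf c$ having at most $s\le 2n+1$ nonzero entries.

**Algorithm 1. Marching CoPRAM: support estimation.**

*Input:* a bandwidth $T$, the samples with $|\omega_i|\le T$, their estimated signs $p_i$, and $s,\varepsilon,L,\phi$.

1. Set $u_i=m^{-1/2}v_T(\omega_i)\,e^{-L\omega_i^2/T^2}p_iy_i$ if $|\omega_i|\le T$, and $u_i=0$ otherwise.
2. Let $\widetilde{\mathbf b}$ be the result of $2L$ iterations of CoSaMP on $(\boldsymbol\Phi_T,\mathbf u)$ with sparsity $2sL$.

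*Output:* $U=\{t\in I_n:\ |\widetilde b_{k_T(t)}|>60\sqrt L\,\varepsilon\phi\}$.

**Algorithm 2. Marching CoPRAM: sign estimation and descent.**

*Input:* the samples, sorted so that $|\omega_1|<\dots<|\omega_m|$, and $s,\varepsilon,L,t_0$.

1. Compute the signal power $\phi^2=\frac1m\sum_iv_\pi(\omega_i)^2y_i^2$. Set $p_i=1$ whenever $|\omega_i|\le T_0$.
2. For $\ell=0,\dots,2L-1$, obtain $U$ from Algorithm 1 at bandwidth $T_\ell$. Then, for each $i$ with $T_\ell<|\omega_i|\le T_{\ell+1}$ in increasing order, set
$$\mathbf z^i=\underset{\operatorname{supp}\mathbf z\subseteq U}{\operatorname{argmin}}\ \sum_{j<i}|p_jy_j-f_{\mathbf z}(\omega_j)|^2+m\varepsilon^2\|\mathbf z\|_2^2,\qquad p_i=\operatorname{sign}\operatorname{Re}f_{\mathbf z^i}(\omega_i).$$
3. Run $t_0$ iterations of CoSaMP with matrix $\boldsymbol\Phi_\pi$, data $(m^{-1/2}v_\pi(\omega_i)p_iy_i)_i$ and sparsity $s$.

*Output:* the resulting vector $\widetilde{\mathbf c}$.

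For each $\ell$, one Cholesky factorization of an $m\times m$ kernel matrix gives all the predictions in Step 2. The total cost is $O((L+t_0)m^2(n+m))$ arithmetic operations.

### A. Support estimation

Correct signs below $T$ determine the support at resolution $O(L/T)$, except for the hidden mass.

**Theorem IV.1.** *Let $T=T_\ell$ with $\ell<2L$. Let $\mathbf c\neq 0$ be Hermitian and supported on $S$, where $|S|\le s$. Suppose that*

- *$\eta\le\varepsilon\|\mathbf c\|_2$ and $0.9\|\mathbf c\|_2\le\phi\le1.1\|\mathbf c\|_2$;*
- *$\boldsymbol\Phi_T$ has the RIP of order $8sL$;*
- *$p_i=\operatorname{sign}f_{\mathbf c}(\omega_i)$ whenever $|\omega_i|\le T$.*

*Then the output of Algorithm 1 satisfies $U\subseteq V_T(S)$ and $\|\mathbf c-\mathbf c_U\|_1\le\rho(\mathbf c)$.*

The proof is in Appendix A.

### B. Sign estimation

The next theorem says that every sample is controlled by those before it, even though $V_T(S)$ may contain far more than $m$ positions.

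**Theorem IV.2.** *Fix $S\subseteq I_n$ with $|S|\le s$, and let $m\ge C_0sL^5$. With probability at least $1-e^{-L}$, the following holds for every $\ell<2L$, every $i$ with $T_\ell<|\omega_i|\le T_{\ell+1}$, and every $\mathbf h$ supported on $V_{T_\ell}(S)$:*

$$|f_{\mathbf h}(\omega_i)|^2\le\sum_{j:\,|\omega_j|<|\omega_i|}|f_{\mathbf h}(\omega_j)|^2+m\varepsilon^2\|\mathbf h\|_2^2. \tag{6}$$

The proof is in Appendix B. Combining the two theorems gives exact sign recovery.

**Theorem IV.3.** *Fix $S\subseteq I_n$ with $|S|\le s$, and let $m\ge C_0sL^5$. With probability at least $1-2e^{-L}$ over the frequencies, the following holds simultaneously for every Hermitian $\mathbf c$ supported on $S$ and every noise vector with $\eta\le\varepsilon\|\mathbf c\|_2$. If*

$$\min_i|f_{\mathbf c}(\omega_i)|>2\sqrt m\,\big(\varepsilon\|\mathbf c\|_2+\rho(\mathbf c)\big), \tag{7}$$

*then Algorithm 2 finds all $m$ signs, up to one global sign, and*

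$$\operatorname{dist}(\widetilde{\mathbf c},\mathbf c)\le2^{-t_0}\|\mathbf c\|_2+26\sqrt L\,\eta. \tag{8}$$

The proof is in Appendix C.

### C. Recovery of every sparse signal, with noise

A random mask enforces (7) for any signal. This is our main result.

**Theorem IV.4.** *Let $1\le s\le n$ and $\delta\in(0,1/2]$. Let $d_1,\dots,d_n$ be independent real random variables, independent of the frequencies, with $1/2\le|d_j|\le1$ and densities bounded by $\kappa$. Set*

$$L=\lceil C\log(\kappa n/\delta)\rceil,\qquad m=\lceil2C_0sL^5\rceil,\qquad\varepsilon=\frac{\delta^2}{\kappa^2m^3}.$$

*Fix any nonzero $s$-sparse $\mathbf x^*\in\mathbb R^n$. Run Algorithm 2 on the measurements (1) with sparsity $2s$, and put $\widetilde x_j=2\operatorname{Re}(\widetilde c_j)/d_j$.*

*With probability at least $1-\delta$, for every noise vector with $\eta\le\varepsilon\|\mathbf x^*\|_2/3$, all signs are recovered up to one global sign, (8) holds, and*

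$$\operatorname{dist}(\widetilde{\mathbf x},\mathbf x^*)\le2^{2-t_0}\|\mathbf x^*\|_2+104\sqrt L\,\eta. \tag{9}$$

The proof is in Appendix D. For example, the mask may be uniform on $[1/2,1]$, with $\kappa=2$. The noise may depend on the signal, the mask and the frequencies. If the signal is only approximately sparse, its tail can be counted as noise; this increases $\eta$ by at most the $\ell_1$ norm of the tail.

## V. Extensions

### A. Centrosymmetric objects without a mask

Let $X$ be a real array on $\{-N,\dots,N\}^D$ with $X_{-\mathbf t}=X_{\mathbf t}$, and put $B=2N+1$. The odd map $\mathbf t\mapsto\sum_rt_rB^{r-1}$ identifies $X$ with a Hermitian vector $\mathbf c$ on $I_n$, where $2n+1=B^D$. The Fourier transform of $X$ at $\omega(1,B,\dots,B^{D-1})$ is $f_{\mathbf c}(\omega)$. Hence (2) describes ordinary Fourier magnitudes of $X$.

**Corollary V.1.**

*(a) Take any such array with $s$ nonzero mirror pairs and $X_{\mathbf 0}=0$. Multiply each pair by an unknown independent factor, uniform on $[1-\sigma,1]$ with $0<\sigma\le1/2$. Under the parameters and noise condition of Theorem IV.4 with $\kappa=1/\sigma$, the perturbed array is recovered as in (8) with probability at least $1-\delta$.*

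*(b) If $X$ is nonnegative and $s$-sparse, then condition (7) of Theorem IV.3 holds as soon as*

$$\min_i|f_{\mathbf c}(\omega_i)|\ge500\,sL\sqrt m\,\varepsilon\|\mathbf c\|_2.$$

*Proof.* Part (a) follows from Theorem IV.4, because Algorithm 2 never uses the mask. For (b), nonnegativity and (5) give $b_{T,k_T(t)}\ge c_t/(2\sqrt L)$. Every hidden entry is thus at most $240L\varepsilon\|\mathbf c\|_2$, so $\rho(\mathbf c)\le240sL\varepsilon\|\mathbf c\|_2$. ∎

### B. Binary masks

Random signs also work if the transform is given a random offset. The price is a larger logarithmic factor and a quasi-polynomially small noise tolerance.

**Theorem V.2.** *Let the $d_j$ be independent uniform signs, and let $\alpha,\vartheta$ be known, independent and uniform on $[0,2\pi)$. Replace $\cos(\omega_ij)$ in (1) by $\cos((\alpha+\omega_i)j+\vartheta)$. For $\delta\in(0,1/2]$, set $L=\lceil C'\log^6(2n/\delta)\rceil$ and $m=\lceil2C_0sL^5\rceil$.*

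*There is $\varepsilon=\exp(-O(\log^6(m/\delta)))$ for which the conclusion of Theorem IV.4 holds, with $\widetilde x_j=2d_j\operatorname{Re}(\widetilde c_je^{-\mathrm i(\alpha j+\vartheta)})$.*

The proof is in Appendix D.

### C. The order of quantifiers

Theorem IV.4 fixes the signal before the mask is drawn. A familiar instability mechanism [24] shows that this is necessary.

**Proposition V.3.** *Let $2\le s\le(n+1)/2$. There are two nonnegative $s$-sparse vectors in $\mathbb R^n$, with disjoint supports and unit $\ell_1$ norm, whose cosine transforms differ in magnitude by at most $2^{2-s}$ at every frequency.*

*Proof.* Let $r=s-1$ and $u_k=4^{-r}\binom{2r}{r+k}$. Then

$$\cos((r+1)\omega)\big[\cos^{2r}(\omega/2)\pm\sin^{2r}(\omega/2)\big]=\sum_{|k|\le r}(1\pm(-1)^k)\,u_k\cos((r+1+k)\omega).$$

The two coefficient vectors have the stated properties. The magnitudes differ by at most $2\min\{\cos^{2r}(\omega/2),\sin^{2r}(\omega/2)\}\le2^{1-r}$. ∎

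Dividing these vectors entrywise by any fixed mask gives two signals that inverse-polynomial noise makes indistinguishable for large $s$.

## VI. Discussion

For real coded diffraction measurements, sparsity alone gives nearly linear sample complexity in polynomial time. The block structure that [1] assumes of the signal is supplied here by the low frequencies of the measurement.

The main open problem is the complex-valued transform. Our proof rounds each prediction to an exact sign, and a continuous phase admits no such rounding. We also do not know whether constant relative noise can be tolerated with nearly $s$ samples. We have not optimized the exponents in $\log^5n$ and $m^{-3}$, and we report no numerical experiments.

## Appendix A. Support estimation

Rescale so that $\|\mathbf c\|_2=1$. Then $\|\mathbf c\|_1\le\sqrt{3n}$, and (3) gives

$$\|\mathbf c\|_1e^{-L}\le\varepsilon/5. \tag{10}$$

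Write $b_k=b_{T,k}$ and $g(\omega)=e^{-L\omega^2/T^2}$. Let

$$\mathcal N=\{k\in\mathbb Z:\ |tT-\pi k|\le2L\text{ for some }t\in S\}.$$

Then $|\mathcal N|\le s(4L/\pi+1)\le2sL$, and every $k\in\mathcal N$ satisfies $|k|\le n+L$.

**Lemma A.1.** *We have $\sum_k|b_k|\le2\|\mathbf c\|_1$ and $\sum_{k\notin\mathcal N}|b_k|\le\varepsilon/5$. Moreover, for $|\omega|\le T$,*

$$\Big|g(\omega)f_{\mathbf c}(\omega)-\sum_{k\in\mathcal N}b_ke^{\mathrm i\pi k\omega/T}\Big|\le\frac{4\varepsilon}5 .$$

*Proof.* The function $\beta$ is unimodal, has integral $\pi$, and is at most $1$. Hence $\sum_k\beta(u-\pi k)\le2$ for every $u$, which proves the first bound.

For $t\in S$, every $k\notin\mathcal N$ has $|tT-\pi k|>2L$. Therefore

$$\sum_{k\notin\mathcal N}\beta(tT-\pi k)\le\sqrt{\frac\pi L}\sum_{r\ge0}e^{-(2L+\pi r)^2/(4L)}\le\sqrt{\frac\pi L}\,\frac{e^{-L}}{1-e^{-\pi}}\le e^{-L}.$$

With (10), this proves the second bound.

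The Gaussian integral gives $b_k=\frac1{2T}\int_{\mathbb R}g(\omega)f_{\mathbf c}(\omega)e^{-\mathrm i\pi k\omega/T}\,d\omega$. By Poisson summation,

$$\sum_{k\in\mathbb Z}b_ke^{\mathrm i\pi k\omega/T}=\sum_{r\in\mathbb Z}(gf_{\mathbf c})(\omega+2rT).$$

For $|\omega|\le T$ we have $|\omega+2rT|\ge|r|T$. The terms with $r\ne0$ thus contribute at most $2\|\mathbf c\|_1\sum_{r\ge1}e^{-Lr^2}\le3\varepsilon/5$. Removing the indices outside $\mathcal N$ costs at most $\varepsilon/5$ more. ∎

**Proof of Theorem IV.1.** For $|\omega_i|\le T$ we have $p_iy_i=f_{\mathbf c}(\omega_i)+p_ie_i$. By Lemma A.1 and $v_T\le\sqrt{3L}$,

$$\|\mathbf u-\boldsymbol\Phi_T\mathbf b_{\mathcal N}\|_2\le\sqrt{3L}\,(\eta+4\varepsilon/5)\le1.8\sqrt{3L}\,\varepsilon.$$

The CoSaMP guarantee (Lemma E.1) and (10) now give

$$\|\widetilde{\mathbf b}-\mathbf b_{\mathcal N}\|_2\le4^{-L}\cdot2\|\mathbf c\|_1+27\sqrt{3L}\,\varepsilon\le48\sqrt L\,\varepsilon.$$

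The threshold in Algorithm 1 lies between $54\sqrt L\varepsilon$ and $66\sqrt L\varepsilon$. So no block outside $\mathcal N$ is selected. Every $t\in U$ is therefore within $(2L+\pi/2)/T\le3L/T$ of $S$.

If $t$ is not hidden, then $|b_{k_T(t)}|>120\sqrt L\varepsilon$. By Lemma A.1 its block lies in $\mathcal N$, and so $|\widetilde b_{k_T(t)}|>72\sqrt L\varepsilon$. Hence $t\in U$. Only hidden positions are omitted, which gives $\|\mathbf c-\mathbf c_U\|_1\le\rho(\mathbf c)$. ∎

## Appendix B. Predicting the next sample

For $V\subseteq I_n$, let $\mathbf w(\omega)=(e^{-\mathrm i\omega t})_{t\in V}$, so that $f_{\mathbf h}(\omega)=\mathbf w(\omega)^*\mathbf h$ for $\mathbf h\in\mathbb C^V$. For $r>0$, define

$$\mathbf G=\frac1r\int_0^r\mathbf w(\omega)\mathbf w(\omega)^*\,d\omega,\qquad\Lambda(V,r)=\log\det(\mathbf I+\varepsilon^{-2}\mathbf G).$$

**Lemma B.1 (endpoint bound).** *Let $J$ be an interval of length $r$, and let $u$ be one of its endpoints. For every $\mathbf h\in\mathbb C^V$,*

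$$|f_{\mathbf h}(u)|^2\le\Lambda(V,r)\Big(\frac1r\int_J|f_{\mathbf h}|^2+\varepsilon^2\|\mathbf h\|_2^2\Big).$$

*Proof.* For $0\le a\le r$, put $\mathbf B(a)=\varepsilon^2\mathbf I+\frac1r\int_0^a\mathbf w\mathbf w^*$ and

$$\psi(a)=\mathbf w(a)^*\mathbf B(a)^{-1}\mathbf w(a)=\max_{\mathbf h\ne0}\frac{|f_{\mathbf h}(a)|^2}{\frac1r\int_0^a|f_{\mathbf h}|^2+\varepsilon^2\|\mathbf h\|_2^2}.$$

The unitary map $h_t\mapsto e^{\mathrm iat}h_t$ translates $f_{\mathbf h}$ by $a$. Hence

$$\psi(a)=\max_{\mathbf h\ne0}\frac{|f_{\mathbf h}(0)|^2}{\frac1r\int_{-a}^0|f_{\mathbf h}|^2+\varepsilon^2\|\mathbf h\|_2^2},$$

and so $\psi$ is non-increasing. Jacobi's formula gives $\frac{d}{da}\log\det\mathbf B(a)=\psi(a)/r$. Therefore

$$\psi(r)\le\frac1r\int_0^r\psi(a)\,da=\log\det\mathbf B(r)-\log\det\mathbf B(0)=\Lamb(V,r).$$

This is the claim for $J=[0,r]$ and $u=r$. Translation gives every right endpoint. Left endpoints follow from $|f_{\mathbf h}(-\omega)|=|f_{\overline{\mathbf h}}(\omega)|$. ∎

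**Lemma B.2.** *If $|S|\le s$ and $r\le2T$, then $\Lambda(V_T(S),r)\le100sL^2$.*

*Proof.* Partition $V=V_T(S)$ into groups indexed by $\tau\in S$, so that $|t-\tau|\le3L/T$ in the group of $\tau$. Let $D=45L$. Let $W$ be spanned by the vectors that equal $(t-\tau)^d$ on the group of $\tau$ and vanish elsewhere, for $\tau\in S$ and $0\le d<D$. Then $\dim W\le sD$.

For $0\le\omega\le r$, write $e^{-\mathrm i\omega t}=e^{-\mathrm i\omega\tau}e^{-\mathrm i\omega(t-\tau)}$ and expand the second factor to degree $D-1$. Since $|\omega(t-\tau)|\le6L$, the remainder is at most

$$(6L)^D/D!\le(6eL/D)^D\le e^{-D}.$$

So the squared distance from $\mathbf w(\omega)$ to $W$ is at most $3ne^{-2D}$. The same bound holds for the trace of $\mathbf G$ on $W^\perp$, and hence for the sum of the eigenvalues of $\mathbf G$ after the largest $sD$.

Every eigenvalue is at most $\operatorname{tr}\mathbf G\le3n$, and $3n/\varepsilon^2\le e^{2L}$ by (3). Using $\log(1+x)\le x$ for the small eigenvalues,

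$$\Lambda\le sD\log(1+e^{2L})+e^{2L-2D}\le100sL^2.\qquad∎$$

**Proof of Theorem IV.2.** We use the original, unsorted labels. Fix $i$ and condition on $\omega_i$. Suppose that $r=|\omega_i|\in(T,2T]$ with $T=T_\ell$. The set $V=V_T(S)$ is now fixed, and the other $m-1$ frequencies remain independent with density $q$. Put

$$\boldsymbol\Sigma=q(r)\int_{-r}^r\mathbf w\mathbf w^*+\varepsilon^2\mathbf I,\qquad R=600sL^3.$$

Every $u\in[-r,r]$ is an endpoint of an interval of length $r$ inside $[-r,r]$. Also, (4) gives $1/r\le6Lq(r)$. By Lemmas B.1 and B.2,

$$|f_{\mathbf h}(u)|^2\le R\,\mathbf h^*\boldsymbol\Sigma\mathbf h\qquad\text{for all }|u|\le r,\ \mathbf h\in\mathbb C^V. \tag{11}$$

For $j\ne i$, define

$$\mathbf X_j=\boldsymbol\Sigma^{-1/2}\Big[\mathbf 1\{|\omega_j|<r\}\frac{q(r)}{q(\omega_j)}\mathbf w(\omega_j)\mathbf w(\omega_j)^*+\varepsilon^2\mathbf I\Big]\boldsymbol\Sigma^{-1/2}.$$

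These matrices are independent and positive semidefinite, and each has mean $\mathbf I$. When $|\omega_j|<r$, the ratio $q(r)/q(\omega_j)$ is at most one. So (11) gives $\|\mathbf X_j\|\le R+1\le2R$.

By Lemma E.3, $\sum_{j\ne i}\mathbf X_j\succeq\frac{m-1}2\mathbf I$ except with probability $3n\,e^{-(m-1)/(16R)}$. When this inequality holds,

$$\sum_{j:\,|\omega_j|<r}|f_{\mathbf h}(\omega_j)|^2+m\varepsilon^2\|\mathbf h\|_2^2\ \ge\ \frac{m-1}2\,\mathbf h^*\boldsymbol\Sigma\mathbf h\ \ge\ \frac{m-1}{2R}\,|f_{\mathbf h}(\omega_i)|^2.$$

For large $C_0$ we have $m-1\ge2R$, and (6) follows.

It remains to take a union bound over $i$. Put $a=m/(32R)\ge C_0L^2/19200$. The total failure probability is at most

$$3nme^{-a}=96nR\,ae^{-a}\le96nR\,e^{-a/2}.$$

Since $s\le3n\le e^L$, we have $\log(96nR)=O(L)$. The bound is therefore at most $e^{-L}$ for large $C_0$. ∎

## Appendix C. Exact sign recovery

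**Proof of Theorem IV.3.** Apply Lemma E.2 with $K^2=3L$, order $k=8sL$, and $2(n+L)+1$ columns. Both logarithms in that lemma are $O(L)$, so it requires $O(sL^5)$ samples. For large $C_0$, all $2L+1$ matrices $\boldsymbol\Phi_{T_\ell}$ have the RIP of order $8sL$ with probability at least $1-e^{-L}$.

Assume this event and that of Theorem IV.2. Neither depends on the values of $\mathbf c$ or on the noise. Take $\mathbf c$ satisfying (7), rescale to $\|\mathbf c\|_2=1$, and write $\rho=\rho(\mathbf c)$.

*Signal power.* Since $|f_{\mathbf c}|\le\sqrt s$, condition (7) gives $\varepsilon\le\sqrt{s/m}$. Thus $\sqrt{3L}\,\varepsilon\le0.04$ for large $C_0$. The triangle inequality gives $\big|\phi-\|\boldsymbol\Phi_\pi\mathbf c\|_2\big|\le\sqrt{3L}\,\eta\le0.04$. By the RIP, $0.9\le\phi\le1.1$.

*The first signs.* For $|\omega|\le T_0$,

$$|f_{\mathbf c}(\omega)-f_{\mathbf c}(0)|\le nT_0\|\mathbf c\|_1\le n\sqrt{3n}\,e^{-L}\le\varepsilon.$$

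By (7), every sample in this band has the sign of $f_{\mathbf c}(0)$. Replacing $\mathbf c$ by $-\mathbf c$ if necessary, the signs assigned in Step 1 are correct.

*Induction.* Let $T_\ell<|\omega_i|\le T_{\ell+1}$, and suppose that all earlier signs are correct. By Theorem IV.1, the current set $U$ lies in $V_{T_\ell}(S)$ and $\|\mathbf c-\mathbf c_U\|_1\le\rho$. In particular, $|f_{\mathbf c}-f_{\mathbf c_U}|\le\rho$ everywhere.

Let $F$ be the objective in Step 2. Then

$$F(\mathbf c_U)\le m(\eta+\rho)^2+m\varepsilon^2\le2m(\varepsilon+\rho)^2.$$

Put $\mathbf h=\mathbf z^i-\mathbf c_U$. Because $\mathbf z^i$ minimizes the quadratic function $F$,

$$\sum_{j<i}|f_{\mathbf h}(\omega_j)|^2+m\varepsilon^2\|\mathbf h\|_2^2=F(\mathbf c_U)-F(\mathbf z^i)\le2m(\varepsilon+\rho)^2.$$

Inequality (6) applies to $\mathbf h$, so

$$|f_{\mathbf z^i}(\omega_i)-f_{\mathbf c}(\omega_i)|\le\sqrt{2m}\,(\varepsilon+\rho)+\rho\le2\sqrt m\,(\varepsilon+\rho)<|f_{\mathbf c}(\omega_i)|.$$

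Since $f_{\mathbf c}(\omega_i)$ is real, the sign $p_i$ is correct.

*Descent.* All signs are now correct. The data in Step 3 therefore equal $\boldsymbol\Phi_\pi\mathbf c$ plus a vector of norm at most $\sqrt{3L}\,\eta$. Lemma E.1 gives (8), because $15\sqrt3<26$. ∎

## Appendix D. Random masks

In both proofs we normalize $\|\mathbf x^*\|_2=1$, so that $1/3\le\|\mathbf c\|_2\le1$. The assumed noise bound then gives $\eta\le\varepsilon\|\mathbf c\|_2$. The support of $\mathbf c$ is deterministic and has size at most $2s$. It remains to verify (3) and (7).

**Proof of Theorem IV.4.** The mask entries lie in a set of measure one, so $\kappa\ge1$. We have

$$\log(9n^2/\varepsilon)=O\big(\log(\kappa n/\delta)+\log L\big).$$

For large $C$, condition (3) therefore holds and $2e^{-L}\le\delta/3$.

*Hidden mass.* Fix a bandwidth $T$ and a position $t=\pm j$ with $x_j^*\ne0$. Given the other mask entries, $b_{T,k_T(t)}$ is a real affine function of $d_j$. Since $\beta>0$, (5) shows that its slope has absolute value at least $|x_j^*|/(4\sqrt L)$. Hence

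$$\mathbb P(t\text{ is hidden at }T)\le\kappa\cdot240\sqrt L\,\varepsilon\cdot\frac{4\sqrt L}{|x_j^*|}=\frac{960\,\kappa L\varepsilon}{|x^*_j|}.$$

Now use $|c_t|\le|x_j^*|/2$, and sum over at most $2s$ positions and $2L$ bandwidths. This gives $\mathbb E\rho(\mathbf c)\le1920\,\kappa sL^2\varepsilon$. By Markov's inequality, with probability at least $1-\delta/3$, the right side of (7) is at most

$$\tau=12000\,\kappa sL^2\sqrt m\,\varepsilon/\delta.$$

*Small magnitudes.* We first show that, for $j\ge1$ and $\omega\sim q$,

$$\mathbb P(|\cos\omega j|\le u)\le2u. \tag{12}$$

The density of $|\omega|$ is non-increasing, so it is a mixture of uniform densities on intervals starting at zero. It suffices to treat an angle uniform on $[0,A]$, with $u\le1/2$. The set $\{|\cos|\le u\}$ misses $[0,\pi/3)$. In each period of length $\pi$ it has measure $2\arcsin u\le2\pi u/3$. Since $\lceil A/\pi\rceil\le3A/\pi$ for $A\ge\pi/3$, (12) follows.

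Choose $j$ with $|x_j^*|\ge s^{-1/2}$, and put $a=2\kappa\tau\sqrt s$. Then $a\ge\varepsilon\ge e^{-L}$. Conditioning on $\omega$ and the other mask entries, and then using (12),

$$\mathbb P(|f_{\mathbf c}(\omega)|\le\tau)\le\mathbb E\min\Big\{1,\frac a{|\cos\omega j|}\Big\}\le\int_0^1\min\{1,2a/v\}\,dv\le4aL.$$

By a union bound, some sample has $|f_{\mathbf c}(\omega_i)|\le\tau$ with probability at most

$$4aLm=96000\,\delta\,s^{3/2}L^3/m^{3/2}\le\delta/3,$$

provided $C_0$ is large.

Thus (7) and the event of Theorem IV.3 both hold with probability at least $1-\delta$. Finally, $|d_j|\ge1/2$ gives $\operatorname{dist}(\widetilde{\mathbf x},\mathbf x^*)\le4\operatorname{dist}(\widetilde{\mathbf c},\mathbf c)$, so (8) implies (9). ∎

**Proof of Theorem V.2.** Here $c_j=\frac12d_jx_j^*e^{\mathrm i(\alpha j+\vartheta)}$ and $c_{-j}=\overline{c_j}$. With $C_2$ from Lemma E.4, set

$$u=\frac\delta{8m},\qquad r=\tfrac12e^{-(C_2/2)\log^6(2/u)},\qquad\gamma=ur,\qquad\varepsilon=\frac{\gamma^2}{m^2}.$$

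Since $\log(m/\delta)=O(\log(2n/\delta)+\log L)$, a large $C'$ ensures (3) and $2e^{-L}\le\delta/2$.

For a fixed real $\mathbf a\ne0$, let $F=\sum_jd_ja_je^{\mathrm i\alpha j}$. The event $|F|\le r\|\mathbf a\|_2$ has probability less than $u$. Otherwise Lemma E.4 would give $\|\mathbf a\|_2^2\le\|\mathbf a\|_2^2/4$. A uniform angle has $|\cos|\le u$ with probability at most $u$. Therefore

$$\mathbb P\big(|\operatorname{Re}(e^{\mathrm i\vartheta}F)|\le\gamma\|\mathbf a\|_2\big)\le2u. \tag{13}$$

Apply (13) to each $f_{\mathbf c}(\omega_i)$, conditioning on $\omega_i$ and taking $\mathbf a=\mathbf x^*$. Apply it also to $\operatorname{Re}b_{T,k}$ for every bandwidth $T_\ell$ with $\ell<2L$ and every occupied block $k$, taking

$$a_j=\tfrac12x_j^*\big(\beta(jT-\pi k)+\beta(-jT-\pi k)\big).$$

There are at most $m+4sL\le2m$ events. With probability at least $1-\delta/2$, we therefore have $|f_{\mathbf c}(\omega_i)|>\gamma$ for all $i$ and, by (5),

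$$|b_{T,k_T(t)}|\ge\gamma|c_t|/(2\sqrt L)$$

for all positions $t$ and all these bandwidths.

Each hidden entry is then at most $240L\varepsilon/\gamma$, so $\rho(\mathbf c)\le480sL\varepsilon/\gamma$. The right side of (7) is at most $962\,sL\gamma/m^{3/2}<\gamma$. Theorem IV.3 applies, and $\operatorname{dist}(\widetilde{\mathbf x},\mathbf x^*)\le2\operatorname{dist}(\widetilde{\mathbf c},\mathbf c)$ gives (9). ∎

## Appendix E. Supplementary theorems

We use four published results.

**Lemma E.1** (Needell and Tropp [30, Thm. 4.1]). *Let $\boldsymbol\Phi$ be a complex matrix with the RIP of order $4k$, and let $\mathbf u=\boldsymbol\Phi\mathbf z+\boldsymbol\xi$ with $\mathbf z$ being $k$-sparse. After $t$ iterations, CoSaMP with sparsity $k$ returns $\widetilde{\mathbf z}$ with $\|\widetilde{\mathbf z}-\mathbf z\|_2\le2^{-t}\|\mathbf z\|_2+15\|\boldsymbol\xi\|_2$.*

**Lemma E.2** (a special case of Brugiapaglia *et al.* [31, Thm. 1.1]). *Let $\mathbf X_1,\dots,\mathbf X_m\in\mathbb C^N$ be i.i.d., with $\mathbb E\mathbf X_i\mathbf X_i^*=\mathbf I$ and $\|\mathbf X_i\|_\infty\le K$. If*

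$$m\ge C_1K^2k\log^2(2kK^2)\log(eN),$$

*then the matrix with rows $\mathbf X_i^*/\sqrt m$ has the RIP of order $k$ with probability at least $1-2\exp(-m/(C_1kK^2))$.*

**Lemma E.3** (matrix Chernoff bound, Tropp [32, Thm. 1.1]). *Let $\mathbf X_1,\dots,\mathbf X_M$ be independent positive semidefinite $N\times N$ matrices, with $\mathbb E\mathbf X_j=\mathbf I$ and $\|\mathbf X_j\|\le R'$. Then*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_j\mathbf X_j\Big)\le M/2\Big)\le Ne^{-M/(8R')}.$$

**Lemma E.4** (Nazarov, Nishry and Sodin [33, Thm. 1.1]). *Let $F=\sum_jd_ja_je^{\mathrm i\alpha j}$, where the $a_j$ are fixed, the $d_j$ are independent uniform signs, and $\alpha$ is an independent uniform angle. For every event $E$ of positive probability determined by $(\mathbf d,\alpha)$,*

$$\|\mathbf a\|_2^2\le\exp\big(C_2\log^6(2/\mathbb P(E))\big)\,\mathbb E\big[|F|^2\mathbf 1_E\big].$$

## References

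[1] G. Jagatap and C. Hegde, "Sample-efficient algorithms for recovering structured signals from magnitude-only measurements," arXiv:1705.06412.

[2] P. Netrapalli, P. Jain and S. Sanghavi, "Phase retrieval using alternating minimization," *NIPS*, 2013.

[3] T. T. Cai, X. Li and Z. Ma, "Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow," *Ann. Statist.*, 2016.

[4] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020.

[5] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," *COLT*, 2023.

[6] M. Iwen, A. Viswanathan and Y. Wang, "Robust sparse phase retrieval made easy," *Appl. Comput. Harmon. Anal.*, 2017.

[7] S. Bahmani and J. Romberg, "Efficient compressive phase retrieval with constrained sensing vectors," *NIPS*, 2015.

[8] R. Pedarsani, D. Yin, K. Lee and K. Ramchandran, "PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes," arXiv:1408.0034.

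[9] Y. Li and V. Nakos, "Sublinear-time algorithms for compressive phase retrieval," arXiv:1709.02917.

[10] E. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," arXiv:1310.3240.

[11] D. Gross, F. Krahmer and R. Kueng, "Improved recovery guarantees for phase retrieval from coded diffraction patterns," arXiv:1402.6286.

[12] K. Jaganathan, S. Oymak and B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," arXiv:1311.2745.

[13] Y. Chen, Y. C. Eldar and A. J. Goldsmith, "An algorithm for exact super-resolution and phase retrieval," arXiv:1310.7552.

[14] G. Baechler, M. Kreković, J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, "Super resolution phase retrieval for sparse signals," arXiv:1808.01961.

[15] P. Schniter and S. Rangan, "Compressive phase retrieval via generalized approximate message passing," arXiv:1405.5618.

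[16] D. Sayre, "Some implications of a theorem due to Shannon," *Acta Cryst.*, 1952.

[17] G. Thakur, "Reconstruction of bandlimited functions from unsigned samples," *J. Fourier Anal. Appl.*, 2011.

[18] B. Leshem, O. Raz, A. Jaffe and B. Nadler, "The discrete sign problem: Uniqueness, recovery algorithms and phase retrieval applications," *Appl. Comput. Harmon. Anal.*, 2018.

[19] A. Barnett, L. Greengard, A. Pataki and M. Spivak, "Rapid solution of the cryo-EM reconstruction problem by frequency marching," *SIAM J. Imaging Sci.*, 2017.

[20] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, 2014.

[21] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh, "A universal sampling method for reconstructing signals with simple Fourier transforms," *STOC*, 2019.

[22] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

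[23] M. B. Cohen, C. Musco and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

[24] J. Cahill, P. G. Casazza and I. Daubechies, "Phase retrieval in infinite-dimensional Hilbert spaces," *Trans. Amer. Math. Soc. Ser. B*, 2016.

[25] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120.

[26] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: Optimal sampling rate," arXiv:2608.02450.

[27] R. Zhang and H. Zhang, "Stability of sparse crystallographic phase retrieval," arXiv:2611.40405.

[28] "Multiscale method for subsampled random phase retrieval," arXiv:2612.30894.

[29] D. Cai, X. Chen, X. Shao and Y. Wang, "Improved algorithms for learning Fourier-sparse signals," arXiv:2608.06385.

[30] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, 2009.

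[31] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, 2021.

[32] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[33] F. Nazarov, A. Nishry and M. Sodin, "Log-integrability of Rademacher Fourier series, with applications to random analytic functions," *St. Petersburg Math. J.*, 2014.
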